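# Locally Private Thresholding Bandits with Short Instructions

Claude

*Autonomous unpublished manuscript*

## Abstract

Barbara, Lazzaro and Pike-Burke (2025) solve the locally private thresholding bandit problem for small $\epsilon$ with one fixed mechanism that does not depend on the threshold. They leave large $\epsilon$ open. We determine how far any design of this kind can be improved, even when the learner may send each user an $s$-bit instruction that selects the mechanism. With shared randomness, the worst-case loss against unrestricted private algorithms is a factor $\Theta(1+\log(1+\epsilon)/(1+s))$, for every $\epsilon$ and $s$. Without shared randomness there is a sharp transition. For any fixed $\alpha\in(0,1)$, instructions of $(1-\alpha)\log_2\epsilon$ bits leave a loss of order $\log\epsilon$, while $(1+\alpha)\log_2\epsilon$ bits reduce it to a constant. By comparison, the Bernoulli mechanism can lose a factor of order $e^\epsilon$. We prove upper and lower bounds in both the fixed budget and fixed confidence settings.

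## 1 Introduction

In a thresholding bandit problem, a learner samples $K$ unknown reward distributions to find those whose means lie above a level $\tau$ (Chen et al., 2014; Locatelli et al., 2016). When each reward belongs to a person, as in dose finding, it is natural to require $\epsilon$-local differential privacy (LDP): the person randomizes the reward before the learner sees it.

Barbara et al. (2025) gave algorithms for this problem that pass every reward through the same Bernoulli mechanism. They proved near-optimality for small $\epsilon$ and proposed large $\epsilon$ for future work. In their design the threshold enters only on the learner's side. One randomizer can therefore be audited and installed once, and $\tau$ need not be sent to users.

We ask what this property costs, and how much users must be told to avoid the cost. Write $\Delta_i$ and $\sigma_i^2$ for the gap and variance of arm $i$. For $\tau\in[1/4,3/4]$, a learner free to choose any mechanism in any round has complexity

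$$H^\star=\sum_{i=1}^K\frac{\sigma_i^2+\Delta_i+\eta}{\Delta_i^2},\qquad \eta=\frac{e^\epsilon}{(e^\epsilon-1)^2}.$$

Our main results identify the worst-case factor lost against this benchmark. For large $\epsilon$ and fixed $\alpha\in(0,1)$, they are as follows.

| What each user is told | Worst-case loss |
|---|---|
| Nothing, with the Bernoulli mechanism | $\Omega(e^\epsilon)$ |
| Nothing, with the best mechanism | $\Theta(\log\epsilon)$ |
| $s$ bits, with shared randomness | $\Theta\big(1+\frac{\log\epsilon}{1+s}\big)$ |
| At most $(1-\alpha)\log_2\epsilon$ bits, no shared randomness | $\Theta(\log\epsilon)$ |
| At least $(1+\alpha)\log_2\epsilon$ bits, no shared randomness | $\Theta(1)$ |

Writing $\tau$ to the relevant precision $e^{-\epsilon/2}$ takes order $\epsilon$ bits, so the optimal instructions are exponentially shorter than the threshold itself. The loss $\Lambda$ appears in both settings:

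- **Fixed budget setting:** the error after $T$ pulls has exponent of order $T/(\Lambda H^\star)$.
- **Fixed confidence setting:** the expected number of pulls is of order $\Lambda H^\star\log(1/\delta)$ as $\delta\to0$.

The upper bounds hold for every instance. The lower bounds apply to arbitrary mechanisms and adaptive instructions, and they give hard instances at 99% of the thresholds in $[1/4,3/4]$.

Section 2 defines the model and our mechanism. Sections 3 and 4 each give an algorithm followed by a lower bound, first for fixed budget and then for fixed confidence. Section 5 concludes. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Related Work

**Pure Exploration.** Our sampling rule follows the principle of Locatelli et al. (2016): pull the arm about which there is least evidence. Variance-aware non-private versions are due to Mukherjee et al. (2017) and Zhong et al. (2017). We measure evidence by betting, as in Waudby-Smith and Ramdas (2024), and use the change of measure of Kaufmann et al. (2016).

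**Privacy in Bandits.** The closest work is Barbara et al. (2025), who take the Bernoulli mechanism from Ren et al. (2020). Their bounds are in terms of $H_\epsilon=(1+4\eta)\sum_i\Delta_i^{-2}$. For large $\epsilon$, their upper and lower bounds differ by a factor of order $e^{2\epsilon}$.

**Mechanisms for Large $\epsilon$.** The staircase mechanism (Geng and Viswanath, 2016) adds variance of order $e^{-2\epsilon/3}$. So does rounding to one grid followed by randomized response (Bhowmick et al., 2018; see also Waudby-Smith et al., 2023). This is the best guarantee we know of in the literature for a fixed mechanism, and it exceeds $\eta$ by a factor of order $e^{\epsilon/3}$. Sharper results tailor the mechanism to the hypotheses or to a pilot estimate (Pensia et al., 2023; Kalinin and Steinberger, 2024; Ghazi et al., 2026; Saha and Ramdas, 2026). They do not limit what users are told.

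Decoding fixed queries around a center unknown to the users is an existing idea (Li et al., 2023). It removes the need for interaction in one-bit mean estimation (Miao, 2026; Lau and Scarlett, 2026). Our lower bounds show that under LDP with large $\epsilon$ this approach has an unavoidable cost.

### 2.2 Thresholding Bandits

Arm $i\in[K]$ gives independent rewards in $[0,1]$ with mean $\mu_i$ and variance $\sigma_i^2$. The learner knows $\tau\in[0,1]$ and a tolerance $\zeta\in[0,1]$. The gaps $\Delta_i=|\mu_i-\tau|+\zeta$ are assumed positive.

**Fixed Budget Thresholding Bandits.** After $T$ pulls the learner returns a set $\hat S$. The loss $\mathcal L(T)$ is $1$ if $\hat S$ contains an arm with $\mu_i\le\tau-\zeta$ or omits an arm with $\mu_i>\tau+\zeta$. Otherwise it is $0$.

**Fixed Confidence Thresholding Bandits.** Here $\zeta=0$ and $T$ is a stopping time. An algorithm is *$\delta$-correct* if, on every instance, it stops almost surely and returns $\{i:\mu_i>\tau\}$ with probability at least $1-\delta$.

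### 2.3 Differential Privacy

For $\epsilon>0$, an *$\epsilon$-DP mechanism* is a Markov kernel $Q$ from $[0,1]$ such that $Q(x,A)\le e^\epsilon Q(x',A)$ for all $x,x'$ and all events $A$. We write $Q\nu$ for its output law when the input has law $\nu$. All spaces are standard Borel, and families of kernels are jointly measurable.

#### 2.3.1 Algorithms with Short Instructions

**Definition 2.1.** An *$s$-bit library* consists of the law of a seed $\omega$ and $\epsilon$-DP mechanisms $Q_{\omega,v}$ indexed by $v\in\{0,1\}^s$. It is chosen without knowledge of $\tau$. Each round of an algorithm using the library has three steps.

1. The learner picks an arm. A fresh independent seed $\omega$ is then shown to the learner and to a new user.
2. The learner sends an instruction $v$. It may depend on $\tau$, the whole past, the arm, $\omega$ and private coins.
3. The user applies $Q_{\omega,v}$ to the reward and returns the output.

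The library is *seedless* if $\omega$ is constant, so that it is a list of $2^s$ mechanisms.

All such algorithms are $\epsilon$-LDP. Those of Barbara et al. have $s=0$. When $s=0$ shared randomness is unnecessary, since the user can draw the seed and append it to the output.

#### 2.3.2 Grid Mechanism

The Bernoulli mechanism rounds the reward to $\{0,1\}$ and applies randomized response. We use about $\log_2\epsilon$ grids of doubly exponential sizes, and let the instruction steer the user toward the right one.

Put $n_k=2^{2^k-1}$ and $h_k=1/n_k$, so that $n_0=1$ and $n_k=2n_{k-1}^2$. Let $L\ge1$ be the least $k$ with $n_k^2\ge e^\epsilon$. The *cells* of level $k$ are the intervals $[ih_k,(i+1)h_k)$ that partition $[0,1]$, with the last one closed. A cell is *near* if it contains $\tau$ or is adjacent to the cell of its level that does.

**Definition 2.2 (PrivGrid).** Given an integer $m\ge0$, split the levels $1,\dots,L$ into $B=\lceil L/(m+1)\rceil$ blocks of at most $m+1$ consecutive levels.

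1. The seed consists of a uniformly random block $\beta$ and an independent uniform label in $\{1,2,3,4\}$ for every cell.
2. For each level $k$ of $\beta$ except the last, the learner sends the least label $v_k$ that no near cell of level $k$ carries. This takes at most $2m$ bits.
3. A user with reward $x$ selects the first such level $k$ at which the cell containing $x$ has label $v_k$. If there is none, the user selects the last level of $\beta$.
4. Let $I$ be the cell containing $x$ at the selected level. The user rounds $x$ without bias to an endpoint $z$ of $I$ and sets $A=(I,z)$.
5. With $N=2\sum_{k=1}^Ln_k$ possible symbols and $g=1/(e^\epsilon-1)$, the user outputs $Y$ with
$$\mathbb P(Y=a\mid A)=\frac{g+\mathbf 1\{a=A\}}{1+Ng}.$$

The learner converts each response into a number $Z$. Suppose that the instruction and the conversion use only $\tau$ and the current round. We call $Z$ a *score of quality* $\Gamma\ge1$ if, for all $\tau$ and all rewards $x$ in $[0,1]$,

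$$\mathbb E[Z\mid x]=x-\tau,\qquad \mathbb E[Z^2\mid x]\le\Gamma\big((x-\tau)^2+\eta\big),\qquad |Z|\le\Gamma(1+\eta).\tag{1}$$

Below, $c$ and $C$ denote positive universal constants whose values may change between statements.

**Lemma 2.3.**

(a) For every $\epsilon>0$ and $s\ge0$, PrivGrid with $m=\lfloor s/2\rfloor$ is an $s$-bit library with a score of quality $\Gamma\le C\big(1+\frac{\log(1+\epsilon)}{1+s}\big)$.

(b) Let $\alpha\in(0,1)$, let $\epsilon$ be large enough in terms of $\alpha$, and let $s\ge(1+\alpha)\log_2\epsilon$. Then some seedless $s$-bit library has a score of quality $\Gamma\le C/\alpha$.

The proof is in Appendix A.

### 2.4 Preliminary Notation

Logarithms are natural unless a base is shown. We write

$$V_i=\sigma_i^2+\Delta_i+\eta,\qquad H^\star=\sum_i\frac{V_i}{\Delta_i^2},\qquad \ell_i=\big(\log_2(72/\Delta_i)\big)^2,$$

$$\Lambda_s=1+\frac{\log(1+\epsilon)}{1+s},\qquad \Lambda'_s=1+\log\big(1+2^{-s}\epsilon\big).$$

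We always have $H^\star\le\frac94H_\epsilon$. The two have the same order when $\epsilon\le1$ or when all variances are of constant order.

For large $\epsilon$ they can be far apart. Take $\tau=1/2$, $\zeta=0$ and one deterministic arm with gap $\Delta\le e^{-\epsilon}$. The Bernoulli mechanism turns this arm into a coin whose bias is at most $\Delta$. Any $\delta$-correct algorithm using that mechanism needs $\Omega(\Delta^{-2}\log(1/\delta))$ pulls as $\delta\to0$, whereas $H^\star=O(e^{-\epsilon}\Delta^{-2})$.

## 3 Fixed Budget Case

### 3.1 Algorithm for the Fixed Budget Case

Fix a library with a score of quality $\Gamma$. The successive scores $Z_{i,1},Z_{i,2},\dots$ of arm $i$ are i.i.d. Put $b=2\Gamma(1+\eta)$ and $\lambda_j=2^{-j}/b$, and define

$$W_i^\pm(n)=\sum_{j\ge1}\frac1{j(j+1)}\prod_{r=1}^n\big(1+\lambda_j(\zeta\pm Z_{i,r})\big).$$

The *record* of arm $i$ is the largest value that $W_i^+$ or $W_i^-$ has taken so far. Its *sign* is the sign of the process that set the record. Ties are broken arbitrarily.

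> **Algorithm 1.** In each of $T$ rounds, pull an arm with the smallest record and compute its score. Return the arms with sign $+$.

**Theorem 3.1.** For every threshold, instance and budget, Algorithm 1 satisfies

$$\mathbb E[\mathcal L(T)]\le2\Big(\sum_i\ell_i\Big)\exp\Big(-\frac{T}{256\,\Gamma H^\star}\Big).$$

One may take $\Gamma\le C\Lambda_s$ with an $s$-bit library. Under the conditions of Lemma 2.3(b), one may take $\Gamma\le C/\alpha$ with a seedless library.

The proof is in Appendix B. The algorithm needs no knowledge of the gaps or variances.

### 3.2 Lower Bound for the Fixed Budget Case

The next lemma is the main step in our lower bounds on the loss. It produces arms about which every mechanism in the library is uninformative.

**Lemma 3.2.** Let $\epsilon\ge3$ and fix an $s$-bit library. Let $\Lambda=\Lambda_s$; for a seedless library one may instead take $\Lambda=\Lambda_s'$. There is a set $\mathcal T\subseteq[1/4,3/4]$, containing at least 99% of that interval by Lebesgue measure, with the following property. For every $\tau\in\mathcal T$ there are laws $\nu_\theta$ on $[0,1]$, for $|\theta|\le e^{-\epsilon}/16$, with mean $\tau+\theta$ and variance at most $2e^{-\epsilon}$, such that

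$$\mathbb E_\omega\max_v\ \mathrm{KL}\big(Q_{\omega,v}\nu_\theta\,\|\,Q_{\omega,v}\nu_{-\theta}\big)\le\frac{Ce^\epsilon\theta^2}{\Lambda}.\tag{2}$$

The proof is in Appendix C, and its idea is as follows. The arms are almost deterministic, with rare outliers at the scales $2^{-j}$ around $\tau$. Scale $j$ carries a share of the gap proportional to $1/(j+1)$, and these weights add up to about $\log\epsilon$. An entropy argument shows that one mechanism resolves only a constant amount of weight at a typical $\tau$. An exponential moment bound then limits the best of $2^s$ mechanisms to weight $O(1+s)$. Against a seedless library, we place the outliers on a Cantor set of thresholds that the learner's instructions cannot separate.

Given $\tau\in\mathcal T$ and $\theta_1,\dots,\theta_K\in(0,e^{-\epsilon}/16]$, let $\mathcal B^0$ be the environment in which arm $j$ has law $\nu_{\theta_j}$. Let $\mathcal B^i$ be the same environment with arm $i$ changed to $\nu_{-\theta_i}$.

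**Theorem 3.3.** In the setting of Lemma 3.2, let $\tau\in\mathcal T$ and $0\le\zeta<\min_i\theta_i$. Every algorithm using the library satisfies, for every $T$,

$$\max_{0\le i\le K}\mathbb E_{\mathcal B^i}[\mathcal L(T)]\ge\frac14\exp\Big(-\frac{CT}{\Lambda H^\star}\Big),$$

where $H^\star$ may be evaluated in any of the $K+1$ environments.

The proof is in Appendix D. With $\Lambda=\Lambda_s$, the exponent matches Theorem 3.1 up to a universal constant for every $s$. With long instructions, Theorem 3.1 gives an exponent of order $T/H^\star$ on these same environments. The factor $\Lambda$ is therefore caused by the limit on instructions.

## 4 Fixed Confidence Case

### 4.1 Algorithm for the Fixed Confidence Case

The same records give a stopping rule.

> **Algorithm 2.** Set $\zeta=0$ and sample as in Algorithm 1. Stop once every record is at least $K/\delta$. Return the arms with sign $+$.

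**Theorem 4.1.** For $\delta\in(0,1)$ and a score of quality $\Gamma$, Algorithm 2 is $\delta$-correct and

$$\mathbb E[T]\le128\,\Gamma\sum_i\frac{V_i}{\Delta_i^2}\log\frac{K\ell_i}{\delta}.$$

The proof is in Appendix E.

### 4.2 Lower Bound for the Fixed Confidence Case

Part (a) below uses standard arguments to confirm that $H^\star$ is the right benchmark. Part (b) gives the cost of short instructions.

**Theorem 4.2.** Let $\delta\in(0,1/4]$.

(a) Let $\epsilon>0$ and $\tau\in[1/4,3/4]$. On every instance, every $\delta$-correct algorithm, even one that chooses an arbitrary $\epsilon$-DP mechanism in each round, satisfies
$$\mathbb E[T]\ge\frac{H^\star}{75}\log\frac1{2.4\delta}.$$

(b) In the setting of Lemma 3.2, let $\tau\in\mathcal T$. Every $\delta$-correct algorithm using the library satisfies
$$\mathbb E_{\mathcal B^0}[T]\ge c\,\Lambda H^\star\log\frac1{2.4\delta}.$$

The proof is in Appendix F. To summarize, define the *price* of a class of algorithms as

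$$\inf\ \sup\ \limsup_{\delta\to0}\frac{\mathbb E[T]}{H^\star\log(1/\delta)}.$$

The infimum is over libraries and families of $\delta$-correct algorithms in the class. The supremum is over $\tau\in[1/4,3/4]$, $K$ and instances.

We also consider instructions that are private instead of short. Call instructions of any length *$\rho$-private* if, given the seed, their laws under any two thresholds and histories agree within a factor $e^\rho$.

**Corollary 4.3.**

(a) For all $\epsilon>0$ and $s\ge0$, the price of $s$-bit instructions is $\Theta(\Lambda_s)$.

(b) Fix $\alpha\in(0,1)$ and let $\epsilon$ be large enough. For seedless libraries, the price lies between $c\alpha\log\epsilon$ and $C\log\epsilon$ if $s\le(1-\alpha)\log_2\epsilon$. It lies between $c$ and $C/\alpha$ if $s\ge(1+\alpha)\log_2\epsilon$.

(c) For all $\epsilon>0$ and $\rho\ge0$, the price of $\rho$-private instructions is $\Theta\big(1+\frac{\log(1+\epsilon)}{1+\rho}\big)$.

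The proof is in Appendix G.

## 5 Conclusion

For large $\epsilon$, the worst-case loss of a fixed mechanism can be reduced from order $e^\epsilon$ to order $\log\epsilon$, and no further. With shared randomness, instructions reduce the remaining loss in inverse proportion to their length. Without it, the loss falls from order $\log\epsilon$ to a constant at about $\log_2\epsilon$ bits.

We have not optimized constants. We have also not determined the seedless price inside the window $s=(1+o(1))\log_2\epsilon$, and our lower bounds do not cover thresholds close to $0$ or $1$.

## References

- Anstee, Rónyai and Sali (2002). Shattering news. *Graphs and Combinatorics*.
- Barbara, Lazzaro and Pike-Burke (2025). Locally differentially private thresholding bandits. arXiv:2507.23073.
- Bhowmick, Duchi, Freudiger, Kapoor and Rogers (2018). Protection against reconstruction and its applications in private federated learning. arXiv:1812.00984.
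- Chen, Lin, King, Lyu and Chen (2014). Combinatorial pure exploration of multi-armed bandits. *NeurIPS*.
- Garsia (1973). *Martingale Inequalities*. Benjamin.
- Geng and Viswanath (2016). The optimal noise-adding mechanism in differential privacy. *IEEE Trans. Inf. Theory*.
- Ghazi, Nasser, Calmon and Issa (2026). Sort, partition, randomize: optimal binary hypothesis testing under local differential privacy. arXiv:2606.07443.
- Kalinin and Steinberger (2024). Efficient estimation of a Gaussian mean with local differential privacy. arXiv:2402.04840.
- Kaufmann, Cappé and Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
- Lau and Scarlett (2026). Non-adaptive 1-bit mean estimation: minimax rates and the sample-interval tradeoff. arXiv:2609.08564.
- Li, Berrett and Yu (2023). On robustness and local differential privacy. *Annals of Statistics*.
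- Locatelli, Gutzeit and Carpentier (2016). An optimal algorithm for the thresholding bandit problem. *ICML*.
- Miao (2026). Universal refinement without interaction: order-optimal 1-bit mean estimation. arXiv:2607.24358.
- Mukherjee, Naveen, Sudarsanam and Ravindran (2017). Thresholding bandits with augmented UCB. *IJCAI*.
- Newman (1991). Private vs. common random bits in communication complexity. *Information Processing Letters*.
- Pensia, Asadi, Jog and Loh (2023). Simple binary hypothesis testing under local differential privacy and communication constraints. arXiv:2301.03566.
- Ren, Zhou, Liu and Shroff (2020). Multi-armed bandits with local differential privacy. arXiv preprint.
- Saha and Ramdas (2026). Optimal e-variables under constraints. arXiv:2604.21680.
- Waudby-Smith and Ramdas (2024). Estimating means of bounded random variables by betting. *JRSS B*.
- Waudby-Smith, Wu and Ramdas (2023). Nonparametric extensions of randomized response for private confidence sets. *ICML*.
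- Zhong, Huang and Liu (2017). Asynchronous parallel empirical variance guided algorithms for the thresholding bandit problem. arXiv preprint.

# Appendix

## A Proof of Lemma 2.3

**Privacy and sizes.** Given the seed and the instruction, the user's computation does not involve $\tau$. It is $\epsilon$-DP because $(1+g)/g=e^\epsilon$.

By minimality of $L$, we have $2^{2^L-2}=n_{L-1}^2<e^\epsilon$. Hence $L\le1+\log_2(1+\epsilon)$ and $n_L<2e^\epsilon$. Since $n_{k+1}\ge4n_k$ for $k\ge1$, we get $N<6e^\epsilon$ and $\sum_{k\ge0}h_k\le5/3$. We will also use

$$Ng\le6(1+g),\qquad g\le g(1+g)=\eta,\qquad h_L^2\le e^{-\epsilon}\le\eta.$$

**A partition around the threshold.** Call a cell of level $k\in\{1,\dots,L\}$ *active* if its parent is near, and either it is not near or $k=L$. The level-$0$ cell is near, and the parent of a near cell is near. So each $x\in[0,1]$ lies in exactly one active cell. This is a Whitney-type decomposition around $\tau$.

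For an active cell $I$ of level $k$, let $p(I)$ be the probability that a user with reward $x\in I$ selects $I$. This does not depend on $x\in I$. Level $k$ belongs to $\beta$ with probability $1/B$. In that case no earlier level is selected, because all ancestors of $I$ are near.

If $k$ is the last level of $\beta$, then $I$ is selected. Otherwise $k<L$, so $I$ is not near. Its label is then independent of $v_k$ and equals it with probability $1/4$. Thus $p(I)\ge1/(4B)$. To cover part (b) as well, we use only

$$p(I)\ge\frac1{8B}.\tag{3}$$

**The score.** Put $G(I,z)=(z-\tau)/p(I)$ if $I$ is active and its level is in $\beta$. Put $G(I,z)=0$ otherwise. Define

$$Z=(1+Ng)\,G(Y)-g\sum_aG(a).$$

Fix $x$, and let its active cell have level $k$. All expectations below are conditional on $x$. Unbiased rounding gives $\mathbb E\,G(A)=x-\tau$ and

$$\mathbb E\,G(A)^2\le8B\big((x-\tau)^2+h_k^2/4\big)\le10B\big((x-\tau)^2+\eta\big).$$

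The last step uses $h_k\le|x-\tau|$ when $k<L$, and $h_L^2\le\eta$ when $k=L$. Since $|z-\tau|\le1$, we also have $\mathbb E\,G(A)^2\le8B$ and $|G|\le8B$.

Level $k$ has at most $3n_k/n_{k-1}=6n_{k-1}$ active cells. Each has two endpoints, both within $2h_{k-1}$ of $\tau$. Each level is in $\beta$ with probability $1/B$, so

$$\mathbb E\sum_aG(a)^2\le\frac{(8B)^2}{B}\sum_{k\ge1}48h_{k-1}\le5120B.$$

**Randomized response.** Given $A$ and $\beta$, the score has mean $G(A)$ and variance at most

$$(1+Ng)^2\,\mathbb E[G(Y)^2\mid A,\beta]=(1+Ng)\Big(G(A)^2+g\sum_aG(a)^2\Big).$$

Therefore $\mathbb E Z=x-\tau$. Using $1+Ng\le7(1+g)$,

$$\mathbb E Z^2\le8\,\mathbb E\,G(A)^2+7g\,\mathbb E\,G(A)^2+7\eta\,\mathbb E\sum_aG(a)^2\le36000B\big((x-\tau)^2+\eta\big).$$

Also $|Z|\le8B(1+2Ng)\le104B(1+\eta)$. So (1) holds with $\Gamma=36000B$. For $m=\lfloor s/2\rfloor$ we have $B\le1+2L/(s+1)\le3\Lambda_s$. This proves (a).

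**Removing the seed.** We use the sampling argument of Newman (1991). Draw $R=\lceil64\epsilon\rceil+71$ independent tables of labels. Fix a level $k$, the level-$k$ cell containing $\tau$, and a level-$k$ cell $I$ that is not near. By Hoeffding's inequality, the probability that fewer than $R/8$ tables give $I$ the label $v_k$ is at most $e^{-R/32}$.

There are at most $\sum_{k=1}^Ln_k^2<9e^{2\epsilon}$ such choices, and $9e^{2\epsilon}e^{-R/32}<1$. So some collection of $R$ tables works for all choices. Build this collection into the library.

The learner now draws a table and a block uniformly with private coins, and sends their indices along with the labels $v_k$. Then (3) holds, and so does (1). The library has at most $RB4^m$ mechanisms.

Take $m=\lfloor\frac\alpha4\log_2\epsilon\rfloor$. For $\epsilon\ge3$ we have $L\le2\log_2\epsilon$, so $B\le9/\alpha$. For large $\epsilon$,

$$RB4^m\le(64\epsilon+72)(9/\alpha)\,\epsilon^{\alpha/2}\le\epsilon^{1+\alpha}\le2^s.$$

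This proves (b). ∎

## B Proof of Theorem 3.1

**Wrong signs.** Every factor in $W_i^\pm$ lies in $[1/2,3/2]$, because $|\zeta\pm Z|\le b$. Call the sign $+$ *wrong* for arm $i$ if $\mu_i\le\tau-\zeta$, and call $-$ wrong if $\mu_i>\tau+\zeta$. Each arm has at most one wrong sign.

The process with a wrong sign is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever reaches a level $u\ge1$ with probability at most $1/u$.

**Growth of the record.** Let $W_i$ be the process whose sign is that of $\mu_i-\tau$, taking $+$ in case of equality. Let $\xi=\zeta\pm Z_{i,1}$ with the same sign. Since $\Delta_i\le2$, (1) gives

$$\mathbb E\xi=\Delta_i,\qquad \mathbb E\xi^2\le2\Gamma(\sigma_i^2+\Delta_i^2+\eta)\le4\Gamma V_i,\qquad b\Delta_i\le4\Gamma V_i.$$

Thus $\lambda^*=\Delta_i/(16\Gamma V_i)\le1/(4b)$, and some $j$ satisfies $\lambda^*/2<\lambda_j\le\lambda^*$. From $V_i\le\frac94(1+\eta)$ we get $2^j<36/\Delta_i$, so $j(j+1)\le\ell_i$.

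Put $\kappa_i=64\Gamma V_i/\Delta_i^2\ge1$. The inequality $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-1/2$ yields

$$\mathbb E(1+\lambda_j\xi)^{-1}\le1-\lambda_j\Delta_i/2\le e^{-1/\kappa_i}.$$

Markov's inequality, applied to the reciprocal of the $j$th product in $W_i(n)$, gives

$$\mathbb P\big(W_i(n)<u\big)\le\ell_i\,u\,e^{-n/\kappa_i}.\tag{4}$$

**A favorable event.** Put $a=T/(4\sum_i\kappa_i)=T/(256\Gamma H^\star)$. If $a\le1$ the claimed bound exceeds $1$, so assume $a>1$. Let $t_i=\lceil2a\kappa_i\rceil\le3a\kappa_i$, so that $\sum_it_i<T$.

Consider the event that no process with a wrong sign reaches $e^a$, and that $W_i(t_i)\ge e^a$ for all $i$. It fails with probability at most $\sum_i(1+\ell_i)e^{-a}\le2\sum_i\ell_ie^{-a}$.

**Conclusion.** On this event, as long as the smallest record is below $e^a$, the chosen arm $i$ has been pulled fewer than $t_i$ times. This can last at most $\sum_it_i<T$ rounds. Every final record is therefore at least $e^a$, so no final sign is wrong. ∎

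## C Proof of Lemma 3.2

Let $J=\lfloor\epsilon/\log4\rfloor$, so $J\ge\max(2,\epsilon/3)$. A half-open dyadic interval has *depth* $j$ if its length is $2^{-j}$. Those of depth $J$ are *leaves*. Write $I^-,I^+$ for the left and right halves of $I$, and $I_j(\tau)$ for the interval of depth $j$ containing $\tau$.

For $S\subseteq\{0,\dots,J-1\}$, an *$S$-tree* is a nonempty union $E$ of leaves with the following property. If an interval of depth $j<J$ meets $E$, then both its halves meet $E$ when $j\in S$, and exactly one does when $j\notin S$. Put

$$S^\circ=\{j\in S:j+1\in S\},\qquad w(S)=\sum_{j\in S^\circ}\frac1{j+1}.$$

Fix an $S$-tree $E$ and an $\epsilon$-DP mechanism $Q$. For $I$ meeting $E$, let $u_I$ be the uniform law on $I\cap E$. Let $q_I$ be the density of $Qu_I$ with respect to $Qu_{[0,1)}$, which dominates every output law by privacy. Integrals over outputs are taken with respect to this measure. Let $q^*$ be the pointwise maximum of $q_I$ over the leaves of $E$.

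If the depth of $I$ is in $S$, then $u_I=(u_{I^-}+u_{I^+})/2$. For such $I$, and for $\tau\in E$, define

$$D_I=\frac{q_{I^+}-q_{I^-}}2,\qquad e_Q(I)=\int\frac{D_I^2}{q_I+|I|^2q^*},\qquad F_Q^E(\tau)=\sum_{j\in S^\circ}\frac{e_Q(I_j(\tau))}{j+1}.$$

Since $|D_I|\le q_I$, we have $e_Q(I)\le1$ and $F_Q^E\le w(S)$.

**Step 1: one mechanism resolves bounded weight.** Let $I$ have depth $i$ and meet $E$. We claim that

$$\mathbb E_{\tau\sim u_I}\sum_{j\in S^\circ,\ j\ge i}\frac{e_Q(I_j(\tau))}{j+1}\le6.\tag{5}$$

Fix an output $y$, outside a null set, and put $f_j=q_{I_j(\tau)}(y)/q^*(y)$ for $i\le j\le J$. Under $\tau\sim u_I$, this is a martingale in $(0,1]$ starting at $a=q_I(y)/q^*(y)$. Given the past, the increment $d_j=f_{j+1}-f_j$ has a fixed magnitude, at most $f_j$, and a uniform sign. In particular $f_j\le2^ja$.

For $\Phi(x)=x\log x$ and $|d|\le f$, the power series of $\Phi$ at $f$ gives

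$$\tfrac12\Phi(f+d)+\tfrac12\Phi(f-d)-\Phi(f)\ge\frac{d^2}{2f}.$$

Summing along the martingale and using $\Phi(f_J)\le0$,

$$\sum_j\mathbb E\frac{d_j^2}{f_j}\le2a\log\frac1a.\tag{6}$$

We now bound $\sum_j\frac1{j+1}\mathbb E\big[d_j^2/(f_j+4^{-j})\big]$ in two ranges. If $a=1$, the sum vanishes by (6), so assume $a<1$.

- If $8^ja\le1$, the $j$th term is at most $4^j\,\mathbb Ef_j^2\le8^ja^2$. These terms sum to at most $8a/7$.
- If $8^ja>1$, then $1/(j+1)\le\log8/\log(1/a)$. By (6), these terms sum to at most $2a\log8$.

The total is at most $6a$. Multiplying by $q^*(y)$ and integrating gives (5), because $\int q_I=1$.

**Step 2: hard arms on a tree.** Suppose $w=w(S)>0$ and $\tau\in E\cap[1/4,3/4]$. Write $I_j=I_j(\tau)$. All sums in this step are over $j\in S^\circ$. Set

$$\gamma_j=\frac1{(j+1)w},\qquad p_j=\gamma_j4^je^{-\epsilon},\qquad p=\sum_jp_j.$$

Then $\sum_j\gamma_j=1$, and $p\le1/16$ because $j\le J-2$. Define

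$$\nu_0=(1-p)\delta_{x_0}+\sum_jp_ju_{I_j},$$

where $x_0$ is chosen to make the mean equal to $\tau$. By Cauchy–Schwarz,

$$(1-p)|x_0-\tau|\le\sum_jp_j2^{-j}\le\min\big(p,\sqrt{pe^{-\epsilon}}\big).$$

Hence $x_0\in[0,1]$ and $\int(x-\tau)^2d\nu_0\le\frac{16}{15}e^{-\epsilon}$.

Let $r_j$ be the mean of $u_{I_j^+}$ minus the mean of $u_{I_j^-}$. Since $j+1\in S$, each of these laws puts half its mass on an outer quarter of $I_j$. Therefore $r_j\ge2^{-j}/4$. Put

$$\varphi=\sum_j\frac{\gamma_j}{r_j}\big(u_{I_j^+}-u_{I_j^-}\big),\qquad \nu_\theta=\nu_0+\theta\varphi.$$

The signed measure $\varphi$ has total mass $0$ and first moment $1$. Also $|\varphi|\le8\sum_j\gamma_j2^ju_{I_j}\le8e^\epsilon\nu_0$. For $|\theta|\le e^{-\epsilon}/16$ this gives $\frac12\nu_0\le\nu_\theta\le\frac32\nu_0$. So $\nu_\theta$ is a probability law with

$$\int x\,d\nu_\theta=\tau+\theta,\qquad\int(x-\tau)^2d\nu_\theta\le2e^{-\epsilon}.\tag{7}$$

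These laws do not depend on $Q$.

By privacy, the density of $Q\delta_{x_0}$ is at least $e^{-\epsilon}q^*$. Identifying output measures with their densities, we get

$$Q\nu_0\ge\tfrac{15}{16}e^{-\epsilon}\sum_j\gamma_j4^j\big(q_{I_j}+4^{-j}q^*\big),\qquad|Q\varphi|\le8\sum_j\gamma_j2^j|D_{I_j}|.$$

Using $\mathrm{KL}\le\chi^2$, then $\nu_{-\theta}\ge\nu_0/2$, and finally Cauchy–Schwarz over $j$,

$$\mathrm{KL}(Q\nu_\theta\|Q\nu_{-\theta})\le8\theta^2\int\frac{(Q\varphi)^2}{Q\nu_0}\le550\,e^\epsilon\theta^2\,\frac{F_Q^E(\tau)}{w(S)}.\tag{8}$$

**Step 3: libraries with a seed.** Take $E=[0,1)$ and $S=\{0,\dots,J-1\}$. Then $w=\sum_{j=1}^{J-1}1/j\ge c\log(1+\epsilon)$. We apply the moment argument behind the John–Nirenberg inequality (see Garsia, 1973).

Let $\tau$ be uniform on $[0,1)$. Write $F_Q^E=\sum_jA_j$, where $A_j=e_Q(I_j(\tau))/(j+1)$ is determined by $I_j(\tau)$. For an integer $r\ge1$,

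$$(F_Q^E)^r\le r!\sum_{j_1\le\dots\le j_r}A_{j_1}\cdots A_{j_r}.$$

Condition on $I_{j_{r-1}}(\tau)$ and sum over $j_r$ using (5). Repeating this gives $\mathbb E(F_Q^E)^r\le r!\,6^r$. Hence $\mathbb E\exp(F_Q^E/12)\le2$ for every $Q$.

It follows that

$$\Psi(\tau)=\mathbb E_\omega\sum_v\exp\big(F^E_{Q_{\omega,v}}(\tau)/12\big)$$

has integral at most $2^{s+1}$. So $\Psi(\tau)\le2^{s+9}$ outside a set of measure $2^{-8}$, which is less than 1% of the length of $[1/4,3/4]$. For the remaining $\tau$, Jensen's inequality gives

$$\mathbb E_\omega\max_vF^E_{Q_{\omega,v}}(\tau)\le12\log\Psi(\tau)\le75(s+1).$$

The left side is also at most $w$. Since $\min\{1,75(s+1)/w\}\le C/\Lambda_s$, (7) and (8) prove the lemma for $\Lambda=\Lambda_s$.

**Step 4: large sets contain trees of large weight.** Let $m\ge2$. We claim that every union $E'$ of leaves with measure greater than $2^{-m}$ contains an $S$-tree with

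$$w(S)\ge w_0:=\tfrac18\log(J/m)-1.\tag{9}$$

First, the number of sets $S$ for which $E'$ contains an $S$-tree is at least the number of leaves in $E'$. This is the order-shattering count of Anstee, Rónyai and Sali (2002), and we recall its proof by induction on $J$. The case $J=0$ is immediate.

For the induction step, let $\mathcal S_-$ and $\mathcal S_+$ be the corresponding families of subsets of $\{1,\dots,J-1\}$ for the two halves of $[0,1)$. Every $S\in\mathcal S_-\cup\mathcal S_+$ works for $E'$. So does $S\cup\{0\}$ for every $S\in\mathcal S_-\cap\mathcal S_+$. This gives $|\mathcal S_-|+|\mathcal S_+|$ distinct sets, as required.

Thus, for a uniformly random $S$, the set $E'$ contains an $S$-tree with probability greater than $2^{-m}$. On the other hand,

$$w(S)\ge X:=\sum_{i=0}^{\lfloor J/2\rfloor-1}\frac{\mathbf 1\{2i\in S,\ 2i+1\in S\}}{2i+m}.$$

The summands are independent, $\mathbb EX\ge\frac18\log(J/m)$, and $\sum_i(2i+m)^{-2}\le1/m$. Hoeffding's inequality gives $\mathbb P(X<w_0)\le e^{-2m}<2^{-m}$. Some $S$ therefore has both properties.

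**Step 5: seedless libraries.** Let the library be $Q_1,\dots,Q_M$ with $M=2^s$, and take $m=2M+8$ in (9). Since $\epsilon/M\le30J/m$, we have $\Lambda_s'\le21\max(w_0,1)$. If $w_0<1$, Step 3 already proves the claim. Assume $w_0\ge1$.

Call an $S$-tree *heavy* if $w(S)\ge w_0$. The full tree has the largest weight, so it is heavy by Step 4.

For each leaf, consider the following finite zero-sum game. The minimizer picks a heavy tree $E$ containing the leaf, and the maximizer picks $v\in[M]$. The payoff is $F^E_{Q_v}(\tau)$, which is constant over $\tau$ in the leaf. We claim that the leaves whose games have value above $12$ have total measure at most $2^{-8}$.

Suppose not. For each such leaf take an optimal mixed strategy $\pi$ of the maximizer, and put

$$\bar\pi_v=\frac{\lfloor M\pi_v\rfloor+1}M.$$

Then $\bar\pi\ge\pi$ and $\sum_v\bar\pi_v\le2$. There are at most $\binom{2M}M\le4^M$ possible vectors $\bar\pi$. So one vector is shared by leaves of total measure greater than $2^{-8}4^{-M}=2^{-m}$.

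By Step 4, these leaves contain a heavy tree $E$. This tree is available to the minimizer at each of its leaves, so

$$\sum_v\bar\pi_vF^E_{Q_v}(\tau)>12\qquad\text{for all }\tau\in E.$$

By (5) with $I=[0,1)$, the left side averages to at most $2\cdot6=12$ over $E$. This contradiction proves the claim.

Now let $\tau\in[1/4,3/4]$ lie in a leaf of value at most $12$. By the minimax theorem, there is a random heavy tree $E\ni\tau$ with $\mathbb E_EF^E_{Q_v}(\tau)\le12$ for all $v$ simultaneously. Define $\nu_\theta$ by averaging the laws of Step 2 over this random tree. Averaging preserves (7). By (8) and joint convexity of the KL divergence,

$$\max_v\mathrm{KL}(Q_v\nu_\theta\|Q_v\nu_{-\theta})\le\frac{6600\,e^\epsilon\theta^2}{w_0}\le\frac{Ce^\epsilon\theta^2}{\Lambda_s'}.\qquad∎$$

## D Proof of Theorem 3.3

Let $\mathbb P_i$ be the law of the transcript in $\mathcal B^i$, including seeds and instructions. Let $T_i$ be the number of pulls of arm $i$. Only the responses from arm $i$ have different conditional laws under $\mathbb P_0$ and $\mathbb P_i$. Each seed is independent of the past and of the chosen arm. The chain rule and (2) therefore give

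$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{Ce^\epsilon\theta_i^2}\Lambda\,\mathbb E_0[T_i].\tag{10}$$

In every environment, $\theta_j\le\Delta_j\le2\theta_j$ and $V_j\le4e^{-\epsilon}$. Hence

$$H^\star\le4e^{-\epsilon}\sum_j\theta_j^{-2}.\tag{11}$$

Since $\sum_i\mathbb E_0[T_i]=T$, some arm $i$ has $\theta_i^2\,\mathbb E_0[T_i]\le T/\sum_j\theta_j^{-2}$. For this arm, (10) and (11) give $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le4CT/(\Lambda H^\star)$.

Because $\zeta<\theta_i$, omitting arm $i$ is an error in $\mathcal B^0$, and including it is an error in $\mathcal B^i$. The Bretagnolle–Huber inequality gives

$$\mathbb P_0(i\notin\hat S)+\mathbb P_i(i\in\hat S)\ge\tfrac12\exp\big(-\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\big).$$

The larger of the two probabilities is at least half the right side. ∎

## E Proof of Theorem 4.1

**Correctness.** An error requires a process with a wrong sign to reach $K/\delta$. By Ville's inequality and a union bound over the arms, this has probability at most $\delta$.

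**Number of pulls.** An arm whose record has reached $K/\delta$ is never pulled again. By (4),

$$\mathbb P(T_i>n)\le\min\big\{1,\ (K\ell_i/\delta)\,e^{-n/\kappa_i}\big\}.$$

Summing over $n\ge0$, and using $\kappa_i\ge1$ and $\log\ell_i\ge2$,

$$\mathbb E[T_i]\le1+\kappa_i\Big(1+\log\frac{K\ell_i}\delta\Big)\le2\kappa_i\log\frac{K\ell_i}\delta.$$

Summing over $i$ gives the bound, which also implies almost sure stopping. ∎

## F Proof of Theorem 4.2

We may assume $\mathbb E[T]<\infty$. By privacy, the log-likelihood ratio of each response is bounded by $\epsilon$ in absolute value. Optional stopping therefore extends the chain rule to the stopped transcript.

If two instances have different correct answers, data processing gives, as in Kaufmann et al. (2016, Lemma 1),

$$\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta},\tag{12}$$

where $\mathrm{kl}$ is the binary relative entropy.

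**Part (a).** Fix an arm with law $\nu$, mean $\mu$, variance $\sigma^2$ and gap $\Delta$. By symmetry assume $\mu<\tau$. We construct a law $\nu'$ with mean above $\tau$ such that, for every $\epsilon$-DP mechanism $Q$,

$$\mathrm{KL}(Q\nu\|Q\nu')\le\frac{25\Delta^2}{\max(\sigma^2,\Delta,\eta)}.\tag{13}$$

The first candidate is $\nu'=(1-t)\nu+t\delta_1$ with $t=5\Delta/(1+5\Delta)$. Its mean exceeds $\tau$, because $1-\mu\ge\frac14+\Delta$. It satisfies $\mathrm{KL}(Q\nu\|Q\nu')\le-\log(1-t)\le5\Delta$.

The likelihood ratio $dQ\delta_1/dQ\nu$ lies in $[e^{-\epsilon},e^\epsilon]$ and has mean $1$ under $Q\nu$. Its variance is thus at most $(e^\epsilon-1)(1-e^{-\epsilon})=1/\eta$. So the same candidate also satisfies

$$\mathrm{KL}(Q\nu\|Q\nu')\le\chi^2(Q\nu\|Q\nu')\le\frac{t^2}{(1-t)\eta}\le\frac{25\Delta^2}\eta.$$

These two bounds give (13) unless $\sigma^2>\max(4\Delta,\eta)$.

In that remaining case, take $d\nu'=(1+\lambda(x-\mu))\,d\nu$ with $\lambda=2\Delta/\sigma^2\le1/2$. Its mean is $\mu+2\Delta>\tau$. Since $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, we have $\mathrm{KL}(\nu\|\nu')\le4\Delta^2/\sigma^2$. Data processing gives (13).

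Changing arm $i$ alone, (12) and (13) give

$$\frac{75\Delta_i^2}{V_i}\,\mathbb E[T_i]\ge\log\frac1{2.4\delta}.$$

Solving for $\mathbb E[T_i]$ and summing over $i$ proves (a).

**Part (b).** By (10) and (12),

$$\mathbb E_0[T_i]\ge\frac{\Lambda e^{-\epsilon}}{C\theta_i^2}\log\frac1{2.4\delta}.$$

Summing over $i$ and applying (11) proves (b). ∎

## G Proof of Corollary 4.3

**Parts (a) and (b).** The upper bounds follow from Lemma 2.3 and Theorem 4.1. For the seedless bound $C\log\epsilon$, use the $0$-bit library with the seed drawn by the user.

The lower bounds follow from Theorem 4.2. Its part (a) gives a constant lower bound, which suffices when $\epsilon<3$ because $\Lambda_s$ is then bounded. Its part (b) gives the rest, since $\Lambda_s'\ge\alpha\log\epsilon$ whenever $s\le(1-\alpha)\log_2\epsilon$.

**Part (c).** For the upper bound, use PrivGrid with $s=\lfloor\rho/\log2\rfloor$, and pass the instruction through $\rho$-private randomized response on $\{0,1\}^s$. The instruction is unchanged with probability $q=e^\rho/(e^\rho+2^s-1)\ge1/2$, and the learner knows when this happens. Use the score $Z/q$ on that event and $0$ otherwise. This score has quality $2\Gamma$.

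For the lower bound, assume $\epsilon\ge3$, since Theorem 4.2(a) covers the other case. Let $\pi(dv\mid\omega)$ be the law of the instruction under one fixed threshold and history. Every admissible instruction law is at most $e^\rho\pi(\cdot\mid\omega)$.

In the definition of $\Psi$ in Step 3 of Appendix C, replace $\sum_v$ by $e^\rho\int\pi(dv\mid\omega)$. Then $\Psi(\tau)\le2^9e^\rho$ outside a set of measure $2^{-8}$. For the remaining $\tau$ and every admissible instruction law, Jensen's inequality gives

$$\mathbb E_{\omega,v}F^E_{Q_{\omega,v}}(\tau)\le12\log\Psi(\tau)\le75(1+\rho).$$

Together with $F^E_Q\le w$ and (8), this yields (10) with $\Lambda=1+\log(1+\epsilon)/(1+\rho)$. The proof of Theorem 4.2(b) then applies unchanged. ∎
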